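# Counting Recursively Local-Global Functions with a Given Number of Values

Claude

*Autonomous unpublished manuscript*

**Abstract**

A function on a product of finite sets is *recursively local-global* (RLG) if its local maxima are global on every subproduct. Unlike complete unimodality, this condition allows tied maxima. We measure the effect of these ties by counting the RLG-functions from $\{0,\dots,k-1\}^d$ to $\{1,\dots,h\}$. Write their number as $\rho^{k^d}$. For fixed $k$ and $h=o(d/\ln^2 d)$ we show that $\rho=(1+o(1))h^{1/k}$. For all $k,d\ge2$ and $h\ge k^7d$ we show that $\rho=\Theta\big(h/(k\min\{\ln h,\sqrt d\})\big)$, with absolute constants. On the hypercube, as $d,h\to\infty$, the exponent $\ln\rho/\ln h$ tends to $1/2$ exactly when $h=o(d)$, and to $1$ exactly when $h\ge(1/2-o(1))d$.

## 1 Introduction

We ask how many recursively local-global functions there are, and what most of them look like. Björklund and Sandberg [1] introduced these functions as an abstraction of strategy evaluation in parity games and simple stochastic games, and maximized them in expected subexponential time. The class contains the *completely unimodal* (CU) functions [7, 17], which have exactly one local maximum on every substructure. The two classes have the same injective members, so they differ only through ties.

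The natural parameter is therefore the number $h$ of available values. It also bounds the length of improving paths, which is the reason for compressing the value space of parity games in [2]. One might expect ties to be negligible once $h$ is large compared with the dimension $d$. We show that they govern the count until $h$ is exponential in $\sqrt d$.

Let the domain be a product of $d$ sets of size $k$, with $N=k^d$ vertices. Write the number of RLG-functions with values in $\{1,\dots,h\}$ as $\rho^N$, so that $\rho$ is the effective number of choices per vertex. Our main result, Theorem 5.4, is that for all $k,d\ge2$ and $h\ge k^7d$,

$$\rho=\Theta\left(\frac hk\Big(\frac1{\ln h}+\frac1{\sqrt d}\Big)\right),\tag{1}$$

with absolute constants. CU-functions account only for the second term. On the hypercube with $h=d^2$, for example, a random function is RLG with probability $\Theta(1/\ln d)^N$, but CU with probability $\Theta(1/\sqrt d)^N$. The first term comes from functions that sacrifice a fraction $1/\ln h$ of the vertices to a wall of tied maxima. The wall cuts the domain into cells, and each cell can reuse the whole range of values.

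Few values give a different picture. For fixed $k$ and $h=o(d/\ln^2d)$ we obtain $\rho=(1+o(1))h^{1/k}$. If $h$ is fixed as well, almost every RLG-function attains its maximum on at least a fraction $1-1/k-o(1)$ of the vertices (Theorem 3.3). On the hypercube we locate both ends of the passage from $\rho=h^{1/2+o(1)}$ to $\rho=h^{1-o(1)}$. It begins when $h$ becomes linear in $d$ and ends at $h=d/2$ (Theorem 6.1).

We know of no earlier count of RLG-functions. The closest results concern objects without ties. Matoušek [11] showed that the $d$-cube has $d^{\Theta(2^d)}$ unique sink orientations, and Develin [5] estimated how many orientations come from linear programs. Gao and Peng [6] count shellings of graphs, which are relatives of CU orderings. The estimate of Brightwell and Tetali [3] for linear extensions of the boolean lattice implies that a random ordering of the hypercube is monotone with probability $\Theta(1/\sqrt d)^N$. This corresponds to the second term of (1). Our result for few values parallels those of Korshunov and Sapozhenko [10] and Kahn [8] on independent sets. Matoušek and Škovroň [12] showed, in a different sense, that ties in LP-type problems cannot always be removed cheaply.

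Section 2 gives the definitions and describes the ties of an RLG-function. Section 3 treats few values, where the construction is simplest. Sections 4 and 5 prove the lower and upper bounds in (1), respectively. Section 6 studies the transition on hypercubes.

## 2 Hyperstructures and Plateaus

Let $k,d,h\ge2$ be integers. We work on the *hyperstructure* $\mathcal P=\{0,\dots,k-1\}^d$. A *substructure* is a product of nonempty subsets of the $d$ factors. Vertices that differ in exactly one coordinate are *neighbors*. The resulting graph has $N=k^d$ vertices and degree $D=(k-1)d$. A *line* is obtained by fixing all coordinates but one. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

A vertex is a *local maximum* of a substructure containing it if none of its neighbors there has a larger value.

**Definition 2.1 (Recursively Local-Global [1])** *A function $f:\mathcal P\to\{1,\dots,h\}$ is* RLG *if each local maximum of each substructure maximizes $f$ on that substructure. We write $R=\rho^N$ for the number of such functions.* □

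The definition in [1] allows a partially ordered codomain in which neighbors have comparable values. If its chains have at most $h$ elements, replacing each value by its height gives a function as above, with the same comparisons between neighbors.

**Definition 2.2 (Box, Plateau)** *Let $B_j(v)$ be the set of elements that can be put in coordinate $j$ of $v$ without increasing $f$. The* box *of $v$ is $B(v)=\prod_jB_j(v)$, and its* plateau *is $K(v)=\{u\in B(v):f(u)=f(v)\}$. The number of neighbors $u$ of $v$ with $f(u)\le f(v)$ is denoted by $\delta(v)$.* □

A vertex $v$ is a local maximum of a substructure $Q\ni v$ exactly when $Q\subseteq B(v)$. Hence $f$ is RLG if and only if every $v$ maximizes $f$ on $B(v)$.

Suppose that $f$ is RLG and $u\in K(v)$. Then $u$ maximizes $f$ on $B(v)$, so $B(v)\subseteq B(u)$. This gives $v\in K(u)$, and by symmetry $B(u)=B(v)$. Thus *the plateaus partition $\mathcal P$*. This is a form of the locality axiom for LP-type problems [16]. Neighbors with equal values lie in the same plateau, and the global maxima form one plateau.

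Our upper bounds rest on the fact that a large plateau can be recovered from a few of its vertices.

**Lemma 2.3** *Every RLG-function $f$ has a set $G(f)$ of* generators*, meeting each plateau $K$ in at most $k+\sqrt{2|K|}$ vertices, such that two RLG-functions $f,f'$ agreeing on $G(f)\cup G(f')$ are equal.*

*Proof.* In each plateau $K$ choose a vertex $x$ with the least number $m$ of neighbors in $K$. Put $x$ and these neighbors in $G(f)$. Each of these neighbors has at least $m-k+1$ neighbors in $K$ at distance two from $x$. A vertex at distance two has only two common neighbors with $x$. Therefore $|K|\ge m(m-k+1)/2$, which gives $m+1\le k+\sqrt{2|K|}$.

Suppose that $f\ne f'$ agree on $G(f)\cup G(f')$. Let $t$ be the least value whose preimages differ. By symmetry, assume $f(v)=t<f'(v)$ for some $v$. Let $x$ be the chosen vertex in the $f$-plateau of $v$, so that $f'(x)=t$. A neighbor $u$ of $x$ with $f(u)\le t$ either has $f(u)<t$ or belongs to $G(f)$. In both cases $f'(u)=f(u)$. Hence the $f'$-box of $x$ contains its $f$-box, which contains $v$. It follows that $f'(v)\le t$, a contradiction. □

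## 3 Checkerboard-Style Functions for Few Values

In this section $k$ is fixed, $h\le d$, and implicit constants may depend on $k$.

**The Construction.** The $N/k$ vertices whose coordinate sum is divisible by $k$ are pairwise nonadjacent. Give them arbitrary values, and give all other vertices the value $h$. Every vertex $v$ with $f(v)<h$ then has $B(v)=\{v\}$. So $f$ is RLG, and $\rho\ge h^{1/k}$.

**Analysis.** When values are scarce, a large box forces a large plateau.

**Lemma 3.1** *Every vertex $v$ of an RLG-function satisfies $\delta(v)\le(k-1)(h+|K(v)|)$.*

*Proof.* Let $B(v)$ have $m$ factors of size at least two, so that $\delta(v)\le(k-1)m$. For each other vertex of $K(v)$, choose a coordinate where it differs from $v$, and fix this coordinate as in $v$. This leaves a substructure of $B(v)$, with at least $m-|K(v)|$ nontrivial factors, on which $v$ is the only maximum. Start local improvement there at a vertex differing from $v$ in all these factors. The path ends at $v$ and has fewer than $h$ steps. Hence $m-|K(v)|<h$. □

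Let $A$ be the union of the plateaus of size at most $\sqrt d$. Lemmas 3.1 and 2.3 give

$$\delta(v)\le\Delta:=(k-1)(h+\sqrt d)\quad\text{for }v\in A,\qquad |G(f)\setminus A|=O(d^{-1/4})N.\tag{2}$$

In particular, $A$ spans at most $\Delta|A|$ edges. Put $\alpha=|A|/N$. The $dN/k$ lines are cliques containing on average $k\alpha$ vertices of $A$. By convexity, $A$ spans at least $|A|d(k\alpha-1)/2$ edges. Therefore $\alpha\le1/k+2\Delta/(kd)$. The set $A\cup G(f)$ and the values on it determine $f$, and there are at most $2^N$ such sets. Since $h^{O(d^{-1/4})}=O(1)$, we have proved the following.

**Proposition 3.2** *For fixed $k$ and $h\le d$, we have $\rho=O\big(h^{1/k+2(1-1/k)h/d}\big)$.*

For slightly smaller $h$, the construction is asymptotically optimal. To see this we weaken correlations by conditioning on a random sample, a device used, e.g., in [14].

**Theorem 3.3** *Fix $k$, let $d\to\infty$, and let $h=o(d/\ln^2d)$. Then $\rho=(1+o(1))h^{1/k}$. Moreover, for every fixed $\varepsilon>0$, all but a fraction $o(1)$ of the RLG-functions exceed $(1-\varepsilon)h$ on at least $(1-1/k-\varepsilon)N$ vertices.*

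*Proof.* Let $f$ be a uniformly random RLG-function. Put $X_v=f(v)$ for $v\in A$, and $X_v=h$ otherwise. For large $d$ we have $\Delta<D$, so no vertex of $A$ has value $h$. Thus $X$ determines $A$ and the values on it. By (2), the remaining generators and their values can be chosen in $e^{o(N)}$ ways. Writing $H$ for entropy, we get

$$\ln R=H(f)\le H(X)+o(N).$$

Let $W$ contain each vertex independently with probability $d^{-1/2}$. Let $F$ record $W$, $A\cap W$, and the values of $f$ on $W$. For a set $S$ depending on $f$, write $p_S(v)=\Pr[v\in S\mid F]$.

Consider two such sets $S,S'$, where $F$ determines $S'\cap W$. Let $Y_u$ be the number of neighbors of $u$ in $S'$. Counting those in $W$ and multiplying by $\sqrt d$ gives an estimate of $Y_u$ that is determined by $F$ and has mean square error at most $D\sqrt d$. Hence $\mathbb E\,|Y_u-\mathbb E[Y_u\mid F]|=O(d^{3/4})$, and

$$\mathbb E\big[p_S(u)\,\mathbb E[Y_u\mid F]\big]=\mathbb E\big[1_{u\in S}\,\mathbb E[Y_u\mid F]\big]\le\mathbb E[1_{u\in S}Y_u]+O(d^{3/4}).$$

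Let $L$ be an independent uniformly random line, and put $\eta=h/d+d^{-1/4}$. If $S\times S'$ always contains at most $2\Delta N$ pairs of neighbors, summing over $u$ gives

$$\mathbb E\sum_{u,v\in L,\ u\ne v}p_S(u)\,p_{S'}(v)=O(\eta).\tag{3}$$

First take $S=S'=A$. Let the *leader* $u_L$ be the first vertex of $L$ maximizing $p_A$. Every other $v\in L$ has $p_A(v)^2\le p_A(u_L)p_A(v)$. By (3) and the Cauchy–Schwarz inequality, the sum of $p_A$ over the nonleaders has expectation $O(\sqrt\eta)$.

Let $H_v$ be the entropy of the conditional law of $X_v$, viewed as a function of $F$. Then $H_v\le p\ln(eh/p)$ with $p=p_A(v)$. By concavity, the expected sum of $H_v$ over the nonleaders is $O(\sqrt\eta\ln d)=o(1)$. Since $W$ is independent of $f$,

$$H(X)\le H(F\mid W)+\sum_v\mathbb E H_v\le\frac{N\ln(2h)}{\sqrt d}+\frac Nk\big(\mathbb E H_{u_L}+o(1)\big).$$

As $H_{u_L}\le\ln h$, this proves the first claim. Together with $\rho\ge h^{1/k}$, it also shows that $\mathbb E[\ln h-H_{u_L}]=o(1)$. By Pinsker's inequality, the conditional law of $X_{u_L}$ is at expected total variation distance $o(1)$ from the uniform law.

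Now let $t=\lfloor(1-\varepsilon)h\rfloor$, which we may assume positive. Take $S=\{u:t\le X_u<h\}$ and $S'=\{v:f(v)\le t\}$. A vertex of $S$ lies in $A$ and has at most $\Delta$ neighbors in $S'$, so (3) applies. Also, $p_S(u_L)\ge\varepsilon/2$ with probability $1-o(1)$. Hence the expected number of nonleaders of $L$ in $S'$ is $o(1)$. Each line has only one leader, so Markov's inequality gives $|S'|\le(1/k+\varepsilon)N$ with probability $1-o(1)$. □

For fixed $h$ and $\varepsilon<1/h$, the vertices counted in the theorem are global maxima.

## 4 Voronoi-Style Functions

The functions of Section 3 consist of isolated vertices surrounded by maxima. With more values, the isolated vertices can be replaced by large cells. A *corner* is a vertex $z\in\{0,k-1\}^d$, and $\|\cdot\|$ denotes the $\ell_1$-norm.

**Definition 4.1 (Cell System)** *A* cell *with corner $z$ is a set of vertices that is closed under moving to a neighbor closer to $z$. A* cell system *is a family of disjoint cells with no edges between different cells. The vertices outside the cells form the* wall. □

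**Lemma 4.2** *Take a cell system in which each cell lies within distance $r$ of its corner, for an integer $r$ with $M=h-r-2\ge1$. Give the cell vertices integer levels $i(v)$ that strictly increase along each edge inside a cell leading away from its corner. Then, for every probability distribution $\pi$ on the integers,*

$$R\ \ge\prod_{v\text{ in a cell}}M\pi_{i(v)}.$$

*Proof.* Let $s_i=\lfloor M\sum_{j\le i}\pi_j\rfloor$. For a cell vertex $v$ with level $i$ and corner $z$, choose an integer $y(v)\in[s_{i-1},s_i]$. There are at least $M\pi_i$ choices. Set $f(v)=1+\|v-z\|+y(v)$, which is less than $h$, and set $f=h$ on the wall.

The neighbors of $v$ closer to $z$ have smaller values. All other neighbors lie in the wall or farther out in the same cell, and have larger values. So $B(v)$ consists of the vertices coordinatewise between $z$ and $v$. Each of them is reached from $v$ by decreasing steps. Hence $f$ is RLG. □

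For $0<\lambda\le1/2$ we use the distribution

$$\pi_i=\tanh(\lambda/2)\,e^{-\lambda|i|}\ \ge\ \tfrac\lambda3e^{-\lambda|i|}.\tag{4}$$

The simplest system has the single cell $\mathcal P$ with corner $0$. Take $r=D$, $i(v)=\|v\|-\lfloor D/2\rfloor$, and $\lambda=1/(k\sqrt d)$. Over a uniform vertex, $\|v\|$ has mean $D/2$ and variance

$$\sigma^2=d(k^2-1)/12,$$

so the average of $\lambda|i(v)|$ is at most one. For $h\ge k^7d$ this gives

$$\rho\ge\frac{ch}{k\sqrt d}.\tag{5}$$

The functions obtained here are strictly monotone, and therefore CU.

**How to Find Many Cells.** The loss in (5) arises because the vertices are spread over about $k\sqrt d$ levels. We want a thin wall that leaves most vertices on far fewer levels. We obtain it from exponential clocks, as used for graph partitioning in [4, 13].

Fix $0<\lambda\le1/k$. For each corner $z$ define

$$\mu_z(v)=\prod_{j=1}^d\frac{1+\lambda\big(\frac{k-1}2-|v_j-z_j|\big)}2.$$

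The two choices of $z_j$ give factors summing to one. Hence $\sum_z\mu_z(v)=1$ for every $v$. All numerators lie in $[1/2,3/2]$. Along an edge leading away from $z$, the quantity $\ln\mu_z$ therefore decreases by at least $2\lambda/3$ and by less than $2\lambda k$.

Let the $E_z$ be independent exponential variables of mean one, and put $T_z(v)=E_z/\mu_z(v)$. For an integer $0\le r\le h-3$, define

$$Z_z=\big\{v:\ \|v-z\|\le r\ \text{ and }\ T_{z'}(v)>e^{2\lambda k}\,T_z(v)\text{ for all corners }z'\ne z\big\}.$$

**Analysis.** A step towards $z$ in coordinate $j$ multiplies $\mu_z$ by a factor greater than one. It multiplies $\mu_{z'}$ by the same factor if $z'_j=z_j$, and by a factor less than one otherwise. Thus $T_{z'}/T_z$ does not decrease, and $Z_z$ is a cell. The cells are clearly disjoint. Along an edge between $Z_z$ and $Z_{z'}$, the quantity $\ln(T_{z'}/T_z)$ would change by more than $4\lambda k$, which is impossible. So we have a cell system.

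If $\|v-z\|\le r$ and $\mu=\mu_z(v)$, comparing independent exponential variables gives

$$\Pr[v\in Z_z]=\frac{\mu e^{-2\lambda k}}{\mu e^{-2\lambda k}+1-\mu}\ge\mu e^{-2\lambda k}.$$

Choose $v$ uniformly and then $z$ with probability $\mu_z(v)$, and let $S=\|v-z\|$. The expected fraction of vertices in cells is then at least $1-2\lambda k-\Pr[S>r]$. The variable $S$ is a sum of $d$ independent terms, each equal to $i\in\{0,\dots,k-1\}$ with probability $\big(1+\lambda(\frac{k-1}2-i)\big)/k$. Hence

$$\mathbb E S=D/2-\lambda\sigma^2,\qquad\operatorname{Var}S\le\sigma^2.\tag{6}$$

The point of the construction is that $T(v)=\min_zT_z(v)$ is exponential with mean one, whatever the dimension. Give $v$ the level $i(v)=\lfloor(2/\lambda)\ln T(v)\rfloor$. On $Z_z$ we have $T=T_z$, so the levels strictly increase away from $z$. Moreover,

$$\mathbb E\,\lambda|i(v)|\le2\,\mathbb E|\ln T(v)|+\lambda\le5.$$

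Apply Lemma 4.2 with the distribution (4), take logarithms, and average over the clocks. This yields the following bound.

**Proposition 4.3** *For $0<\lambda\le1/k$ and every integer $0\le r\le h-3$,*

$$\rho\ \ge\ c\lambda\,(h-r-2)^{1-2\lambda k-\Pr[S>r]}.$$

For $h\ge k^7d$, choose $r=D$ and $\lambda=1/(k\ln h)$. Then $\Pr[S>r]=0$ and $h-r-2\ge h/2$, so

$$\rho\ge\frac{ch}{k\ln h}.\tag{7}$$

## 5 Encoding RLG-Functions

We now show that the better of (5) and (7) is tight. Call a plateau *large* if it has more than $8k$ vertices. Let $\beta=\beta(f)$ be the fraction of vertices in large plateaus. If $\beta$ is small, neighbors must have close values on average. If $\beta$ is large, many values are redundant by Lemma 2.3.

The first lemma extends to ties the classical counting of faces by their maxima [9, 17].

**Lemma 5.1** *For an RLG-function, the average of $|f(u)-f(v)|$ over all edges is at most $384\,h(\beta+d^{-1/2})$.*

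*Proof.* Let $\theta=1/(16k\sqrt d)$ and $x=e^\theta-1$. Give a substructure $\prod_jQ_j$ the weight $\prod_jx^{|Q_j|-1}$. By Hoeffding's lemma, the total weight is

$$\Big(\frac{(1+x)^k-1}x\Big)^d=\Big(\sum_{i=0}^{k-1}e^{\theta i}\Big)^d\le Ne^{\theta D/2+\theta^2k^2d/8}\le\tfrac32Ne^{\theta D/2}.$$

The substructures $Q$ with $v\in Q\subseteq B(v)$ have total weight $e^{\theta\delta(v)}$. Those containing a given further vertex carry at most a fraction $x/(1+x)\le\theta$ of it. If $|K(v)|\le8k$, then at least half of this weight belongs to substructures whose only maximum is $v$. Hence

$$\sum_{|K(v)|\le8k}e^{\theta(\delta(v)-D/2)}\le3N.$$

Writing $y_+=\max\{y,0\}$ and using $y_+\le e^y$, we get

$$\sum_v(2\delta(v)-D)_+\le\beta ND+96k\sqrt d\,N.$$

In the sum of $|f(u)-f(v)|$ over all edges, $f(v)$ is added once for each smaller neighbor and subtracted once for each larger one. Its coefficient is at most $2\delta(v)-D$. So this sum is at most $hN(\beta D+96k\sqrt d)$. There are $ND/2$ edges, and $D\ge kd/2$. □

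The next lemma supplies the factor $1/k$ in (1). It is a variant of Ryser's criterion for recovering a zero-one matrix from its line sums [15].

**Lemma 5.2** *Let $f$ be RLG on a $k\times k$ structure, and let $U$ be the set of vertices whose value occurs more than once. Let $S=\{v:f(v)\le t\}$. If a set $S'$ agrees with $S$ on $U$ and has the same number of vertices as $S$ in every row and column, then $S'=S$.*

*Proof.* Suppose not. Among the rows where the sets differ, choose a row $i$ with the most vertices of $S$. It contains some $(i,j)\in S'\setminus S$, and $(i,j)\notin U$. Column $j$ contains some $(i',j)\in S\setminus S'$. Row $i'$ has no more vertices of $S$ than row $i$. So there is a column $j'$ with $(i,j')\in S$ and $(i',j')\notin S$. Now both $(i,j)$ and $(i',j')$ are local maxima of $\{i,i'\}\times\{j,j'\}$. Their values are equal, contradicting $(i,j)\notin U$. □

**The Encoding.** Assume $h\ge k^7d$, fix $\beta$, and let

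$$w=\big\lceil h(\beta+d^{-1/2})/k\big\rceil.$$

Then $w\ge h/(k\sqrt d)\ge\max\{k^6,\sqrt h\}$. We describe an RLG-function $f$ with $\beta(f)=\beta$ at three increasing precisions: first $a=\lfloor(f-1)/(kw)\rfloor$, then $b=\lfloor(f-1)/w\rfloor$, and finally $f$.

*Step 1: the function $a$.* Let the *length* of an edge $uv$ be $|a(u)-a(v)|$. By Lemma 5.1, the average length is at most $385$. Permutations of the coordinates and of the elements of each factor act transitively on the edges. Hence some image of a fixed spanning tree has total length at most $385N$. There are at most $d!\,(k!)^d\le C^N$ images, since $d\ge2$.

Record such an image, the value of $a$ at the vertex $0$, and the increments of $a$ along the tree. The value at $0$ is at most $\sqrt d$. The increments form an integer vector of dimension $N-1$ and norm at most $385N$. Altogether there are at most $C^N$ possibilities for $a$.

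*Step 2: the function $b$.* Record the two directions in which the total edge length is smallest. Their edges together have length at most $385kN$. Fixing the other coordinates divides $\mathcal P$ into $k\times k$ *slices*. For each of the $2N/k$ rows and columns $L$ of the slices, record the multiset of values of $b$ on $L$.

Suppose that $a$ takes the value $i$ exactly $n_i$ times on $L$. Each value of $a$ allows $k$ values of $b$. So for every integer $y$, the number of possible multisets is at most

$$\prod_{i:\,n_i>0}\binom{n_i+k-1}{n_i}\le(2e)^k\prod_{i:\,n_i>0}\Big(\frac k{n_i}\Big)^{n_i}\le(6e)^k\,2^{\sum_in_i|i-y|}.$$

The last step is Gibbs' inequality for the distribution $2^{-|i-y|}/3$. Let $\ell(L)$ be the total edge length in $L$. By averaging, some choice $y=a(u)$ with $u\in L$ makes the last exponent at most $2\ell(L)/k$. Multiplying over $L$, all the multisets can be chosen in at most $C^N$ ways.

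Next record the set $U$ of vertices that share their $f$-value with another vertex of their slice, and record $b$ on $U$. Lemma 5.2, applied in each slice with $t=w,2w,\dots$, shows that $b$ is now determined. This step has $C^N$ choices, followed by $k^{|U|}$ choices for $b$ on $U$.

*Step 3: the function $f$.* Each vertex now has at most $w$ possible values. We bound the number of completions in two ways.

First, record the value at one representative of each class of equal values in each slice. Each other vertex names its representative, in at most $k^2\le w$ ways. There are at least $|U|/2$ such vertices. Including the choice of representatives, this gives at most $2^Nw^N(k^2/w)^{|U|/2}$ completions.

Second, record $G(f)$ and the values on it. For $s>8k$ we have $k+\sqrt{2s}\le s/2$, so $|G(f)|\le(1-\beta/2)N$. This gives at most $2^Nw^{(1-\beta/2)N}$ completions.

**Analysis.** The number of completions is at most the geometric mean of the two bounds,

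$$2^Nw^{(1-\beta/4)N}(k^2/w)^{|U|/4}.$$

Since $w\ge k^6$, the last factor cancels the $k^{|U|}$ from Step 2. Using $w\ge\sqrt h$, we arrive at the following estimate.

**Proposition 5.3** *For $h\ge k^7d$, the number of RLG-functions with $\beta(f)=\beta$ is at most*

$$\Big(C\,\frac hk\,\big(\beta+d^{-1/2}\big)\,h^{-\beta/8}\Big)^N.$$

**Theorem 5.4** *For all $k,d\ge2$ and $h\ge k^7d$,*

$$c\,\frac hk\Big(\frac1{\ln h}+\frac1{\sqrt d}\Big)\ \le\ \rho\ \le\ C\,\frac hk\Big(\frac1{\ln h}+\frac1{\sqrt d}\Big).$$

*There are also absolute constants $c_0,C_0>0$ such that, if in addition $\ln h\le c_0\sqrt d$, then all but a fraction $2^{-N}$ of the RLG-functions satisfy $c_0\le\beta(f)\ln h\le C_0$.*

*Proof.* The lower bound combines (5) and (7). For the upper bound, sum Proposition 5.3 over the at most $N+1$ values of $\beta$, and use $\beta h^{-\beta/8}\le8/\ln h$.

For the last claim put $y=\beta\ln h$. By Proposition 5.3 and (7), the fraction of functions with a given $\beta$ is at most $\big(C(y+c_0)e^{-y/8}\big)^N$. For small $c_0$ and large $C_0$, this is at most $4^{-N}$ whenever $y\notin[c_0,C_0]$. Sum over $\beta$. □

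All plateaus of a CU-function are single vertices. By Proposition 5.3 and the construction behind (5), there are $\Theta(h/(k\sqrt d))^N$ CU-functions when $h\ge k^7d$. In this range, RLG-functions therefore outnumber CU-functions by a factor

$$\Theta\big(1+\sqrt d/\ln h\big)^N.$$

If the constants may depend on $k$, fewer values suffice.

**Corollary 5.5** *Fix $k$ and $\varepsilon>0$. Estimate (1) holds for all large $d$ and all $h\ge(1/2+\varepsilon)(k-1)d$, with constants depending on $k$ and $\varepsilon$.*

*Proof.* We may assume $h<k^7d$. The upper bound follows from the case $h=k^7d$, because $R$ increases with $h$. For the lower bound, apply Proposition 4.3 with $r=\lfloor D/2\rfloor$ and $\lambda=1/(k\ln h)$. Here $h-r-2=\Omega(h)$. By (6) and Chebyshev's inequality, $\Pr[S>r]\le(\lambda\sigma)^{-2}=o(1/\ln h)$. Thus $\rho=\Omega(h/\ln h)$. □

## 6 The Transition on Hypercubes

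Let $k=2$. By Proposition 3.2, the exponent $\ln\rho/\ln h$ cannot leave $1/2$ before $h$ is linear in $d$, and cannot reach $1$ before $h$ is about $d/2$. We show that both thresholds are exact.

**Leaving the Checkerboard.** Let $8\le h\le d$, $r=\lfloor h/4\rfloor$, and $\mu=r/(2d)$. Every vertex is now a corner. Select *centers* independently among the vertices whose coordinate sum has the parity of $r$. Choose their common probability so that an even vertex has on average $\mu$ centers within distance $r$. For an odd vertex the corresponding average is

$$\mu'=\mu\cdot\frac{\sum_{i\le r-1}\binom{d-1}i}{\sum_{i\le r}\binom{d-1}i}.$$

Since $\binom{d-1}r=\frac{d-r}r\binom{d-1}{r-1}$, the quotient is at least $r/d$. Hence $2\mu^2\le\mu'\le\mu\le1/8$.

The cell of a center consists of the vertices within distance $r$ for which it is the unique nearest center. This set is closed under steps towards the center. Distances to different centers have equal parity, so a unique nearest center wins by at least two. Hence different cells are nonadjacent. In addition, let each even vertex with no center within distance $r$ be a cell by itself. Such a vertex is at distance at least $r+2$ from all centers, so we still have a cell system.

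An even vertex can lie in the wall only if two centers are within distance $r$. This has probability at most $\mu^2/2$. An odd vertex lies in a cell if exactly one center is within distance $r$. This has probability at least $\mu'(1-\mu')\ge\mu^2$. So the expected fraction of vertices in cells is at least $1/2+\mu^2/4$.

Let the level of a vertex be the distance to its center, and give the added single vertices level $r$. Take $\pi_i=2^{i-r-1}$ for $i\le r$. Since $r\le d/4$, a vertex has on average at most $3^{-j}$ centers at distance $r-j$. The expected sum of $r-i(v)$ over the cell vertices is thus at most $N\sum_jj3^{-j}<N$. Lemma 4.2 gives $\rho\ge\frac14(h/2)^{1/2+\mu^2/4}$, where $\mu\ge h/(16d)$.

**Reaching the Full Exponent.** Fix $0<\varepsilon\le1/48$, and let $(1/2-\varepsilon)d\le h\le d$ with $d$ large. Apply Proposition 4.3 with $\lambda=12\varepsilon$ and $r=\lfloor(1/2-2\varepsilon)d\rfloor$. By (6) we have $\mathbb ES=(1/2-3\varepsilon)d$, and Chebyshev's inequality gives $\Pr[S>r]\le1/(4\varepsilon^2d)$. As $h-r-2\ge\varepsilon d-2$, we obtain

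$$\rho=\Omega_\varepsilon\big(h^{1-48\varepsilon}\big).\tag{8}$$

**Theorem 6.1** *Let $k=2$. For $2\le h\le d$,*

$$c\,h^{1/2+(h/(32d))^2}\ \le\ \rho\ \le\ C\,h^{1/2+h/d}.$$

*Along any sequence with $d,h\to\infty$, the exponent $\ln\rho/\ln h$ tends to $1/2$ if and only if $h/d\to0$. It tends to $1$ if and only if $\liminf h/d\ge1/2$.*

*Proof.* The upper bound is Proposition 3.2. The lower bound was shown above for $h\ge8$, and follows from $\rho\ge\sqrt h$ otherwise. For $h\ge d$, Corollary 5.5 shows that the exponent tends to $1$. For $h\le d$, the two displayed bounds give the first equivalence and the necessity in the second. Sufficiency follows from (8) and $\rho\le h$, since $\varepsilon$ is arbitrary. □

## 7 Conclusions

The ties admitted by the definition in [1] change the size of the class substantially. For fixed $k$, the number of choices per vertex is asymptotic to $h^{1/k}$ when $h=o(d/\ln^2d)$. It has order $h/\ln h$ from $h=(1/2+\varepsilon)(k-1)d$ up to $h=e^{\sqrt d}$. Beyond that it has the order $h/\sqrt d$ of the completely unimodal functions.

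We have not determined the leading constant in the middle range, nor the exponent on the hypercube for $h=\alpha d$ with $0<\alpha<1/2$. The construction in Section 6 suggests that the latter depends on how nearly Hamming balls of linear radius can tile the hypercube. Hyperstructures with factors of different sizes also remain to be treated.
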